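# A short proof of Brøndsted–Rockafellar's Theorem for convex lower semicontinuous epi-pointed functions in locally convex spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Correa, Hantoute and Pérez-Aros proved Borwein's form of the Brøndsted–Rockafellar Theorem for convex lower semicontinuous epi-pointed functions on locally convex spaces, and for ε-subgradients interior to the domain of the conjugate. This note proves their theorem by taking one subgradient of one auxiliary convex function. The components of that subgradient supply all the required objects. The proof uses no variational principle, no compactness of sublevel sets and no subdifferential sum rule.

**Keywords** Epi-pointed functions · Locally convex spaces · ε-subdifferential · Supporting hyperplanes · Brøndsted–Rockafellar's Theorem

**Mathematics Subject Classification** 49J53 · 52A41 · 46N10

## 1 Introduction

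A proper lower semicontinuous (lsc) convex function on a locally convex space may have no subgradients at all [3]. Correa, Hantoute and Pérez-Aros showed that the Brøndsted–Rockafellar Theorem, with Borwein's refinements [2], nevertheless holds in such spaces if the function is epi-pointed and the given ε-subgradient is interior to the domain of the conjugate [5, Theorem 4.2].

Their proof, the only one known to me in this generality, has two stages. They first minimize a penalized function, using Moreau's theorem that Mackey continuity of the conjugate makes sublevel sets weakly compact. They then decompose the optimality condition by the Moreau–Rockafellar sum rule and bound the subdifferentials of two seminorms.

The proof given here is simpler in three respects. (1) Both stages are replaced by the choice of one supporting hyperplane. (2) The only results of convex analysis it needs are the existence of that hyperplane and the identity $g^{**}=g$, both of which already underlie the tools of [5]. (3) The five conclusions are read off from one inequality, which also gives $\varepsilon$ in place of $2\varepsilon$ in the last of them.

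Several ideas come from earlier work. The penalty $p+\beta|\langle x_0^*,\cdot\rangle|$ is that of [2, 5]. Obtaining multipliers as subgradients of a value function is Rockafellar's perturbation method [8]. Producing a point and a functional together, by duality in $X\times X^*$, is a device used by Simons and Zălinescu [9] in reflexive spaces. Marques Alves and Svaiter [7] combine it with an iteration to prove Brøndsted–Rockafellar properties in Banach spaces. Other recent proofs of Brøndsted–Rockafellar theorems work in Hilbert spaces [4], or in geodesic spaces under the assumption that proximal points exist [6].

## 2 Notation and preliminary results

Let $X$ be a real separated locally convex space (lcs) with dual $X^*$. Except in Sect. 5, topological notions in $X^*$ refer to the Mackey topology $\tau(X^*,X)$. This is the finest locally convex topology on $X^*$ whose dual is $X$ (Mackey–Arens). We use only that it is locally convex and has dual $X$.

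We write $\Gamma_0(X)$ for the set of proper lsc convex functions on $X$. For a proper function $f$, put $\operatorname{dom}f:=\{x\mid f(x)<+\infty\}$ and $f^*(x^*):=\sup_x\{\langle x^*,x\rangle-f(x)\}$. For $\varepsilon\ge0$ and $x\in\operatorname{dom}f$, put

$$\partial_\varepsilon f(x):=\{x^*\in X^*\mid \langle x^*,y-x\rangle\le f(y)-f(x)+\varepsilon\ \ \forall y\in X\}.$$

This set is taken to be empty when $x\notin\operatorname{dom}f$, and $\partial f:=\partial_0f$. For a seminorm $p$, the polar of its unit ball is

$$B_p(0,1)^\circ:=\{x^*\in X^*\mid\langle x^*,x\rangle\le1\text{ whenever }p(x)\le1\}.$$

Two textbook facts are needed.

**Proposition 2.1**

*(a) Let $V$ be a proper convex function on a lcs $E$, bounded above on some nonempty open set. Then $\partial V(e_0)\neq\emptyset$ for every $e_0\in\operatorname{Int}(\operatorname{dom}V)$.*

*(b) (Fenchel–Moreau; see [10, Theorem 2.3.3]) If $g\in\Gamma_0(X)$, then $g(z)=\sup_{x^*\in X^*}\{\langle x^*,z\rangle-g^*(x^*)\}$ for every $z\in X$.*

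*Proof of (a)* The epigraph of $V$ is convex and has nonempty interior, and $(e_0,V(e_0))$ lies on its boundary. By the Hahn–Banach Theorem there is a nonzero $(e^*,\alpha)\in E^*\times\mathbb R$ with

$$\langle e^*,e-e_0\rangle\le\alpha\,(r-V(e_0))\quad\text{whenever }V(e)\le r\in\mathbb R.$$

Taking $e=e_0$ shows that $\alpha\ge0$. If $\alpha=0$, then $e^*$ is nonpositive near the origin, so $e^*=0$, a contradiction. Hence $e^*/\alpha\in\partial V(e_0)$. ∎

## 3 Epi-pointed functions

The following notion was studied in finite dimension in [1]. We use it in the form of [5, Definition 3.2].

**Definition 3.1** We call $f$ *epi-pointed* when its conjugate is proper and has a point of $\tau(X^*,X)$-continuity in its domain.

The class is stable under the usual change of origin and scale. Given $f\in\Gamma_0(X)$, $x_0\in\operatorname{dom}f$, $x_0^*\in X^*$ and $c>0$, set

$$h(x):=c^{-1}\big(f(x_0+x)-f(x_0)-\langle x_0^*,x\rangle\big).\tag{1}$$

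Then $h\in\Gamma_0(X)$ and $h(0)=0$. Substitution in the definitions gives

$$h^*(x^*)=c^{-1}\big(f^*(x_0^*+cx^*)+f(x_0)-\langle x_0^*+cx^*,x_0\rangle\big),\tag{2}$$

$$w^*\in\partial_\eta h(x)\iff x_0^*+cw^*\in\partial_{c\eta}f(x_0+x)\qquad(\eta\ge0).\tag{3}$$

By (2), if $f$ is epi-pointed then so is $h$, and if $x_0^*\in\operatorname{Int}(\operatorname{dom}f^*)$ then $0\in\operatorname{Int}(\operatorname{dom}h^*)$.

## 4 Brøndsted–Rockafellar Theorem and a consequence

The next statement is [5, Theorem 4.2], except that (e) appears there with $\partial_{2\varepsilon}f(x_0)$.

**Theorem 4.1** *Let $f:X\to\mathbb R\cup\{+\infty\}$ be convex, lsc and epi-pointed, and let $p$ be a continuous seminorm on $X$. Let $\varepsilon\ge0$, $\beta\in[0,\infty)$, $\lambda>0$, $x_0\in X$ and $x_0^*\in\partial_\varepsilon f(x_0)\cap\operatorname{Int}(\operatorname{dom}f^*)$. Then there exist $x_\varepsilon\in X$, $y_\varepsilon^*\in B_p(0,1)^\circ$ and $\lambda_\varepsilon\in[-1,1]$ such that, with $\lambda/0:=+\infty$,*

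(a) $p(x_0-x_\varepsilon)+\beta|\langle x_0^*,x_0-x_\varepsilon\rangle|\le\lambda$,

(b) $x_\varepsilon^*:=x_0^*+\frac\varepsilon\lambda(y_\varepsilon^*+\beta\lambda_\varepsilon x_0^*)\in\partial f(x_\varepsilon)$,

(c) $|\langle x_\varepsilon^*,x_0-x_\varepsilon\rangle|\le\varepsilon+\lambda/\beta$,

(d) $|f(x_0)-f(x_\varepsilon)|\le\varepsilon+\lambda/\beta$,

(e) $x_\varepsilon^*\in\partial_\varepsilon f(x_0)$.

*Proof* If $\varepsilon=0$, take $(x_\varepsilon,y_\varepsilon^*,\lambda_\varepsilon)=(x_0,0,0)$. Otherwise define $h$ by (1) with $c:=\varepsilon/\lambda$, and put

$$q:=p+\beta|\langle x_0^*,\cdot\rangle|,\qquad g:=h+q\in\Gamma_0(X).$$

Since $x_0^*\in\partial_\varepsilon f(x_0)$, we have $g\ge h\ge-\lambda$. As $g(0)=0$, we also have $0\le g^*\le h^*$.

On $X\times\mathbb R\times X^*$ consider

$$V(u,s,x^*):=\inf_{x\in X}\big\{h(x)+p(u-x)+|s-\beta\langle x_0^*,x\rangle|\big\}+g^*(x^*).$$

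This function is convex, because the expression in braces is convex in $(x,u,s)$. Moreover $V(0,0,0)=\inf g+g^*(0)=0$, and

$$-\lambda\le V(u,s,x^*)\le p(u)+|s|+g^*(x^*),\tag{4}$$

where the upper bound comes from $x=0$. By Sect. 3, $h^*$ is bounded above on a nonempty open set and finite near the origin. The same is then true of $g^*$ and, by (4), of $V$. So Proposition 2.1(a) gives $(y_\varepsilon^*,\lambda_\varepsilon,z)\in X^*\times\mathbb R\times X$ with

$$\langle y_\varepsilon^*,u\rangle+\lambda_\varepsilon s+\langle x^*,z\rangle\le V(u,s,x^*)\quad\text{for all }(u,s,x^*).\tag{5}$$

Put $x_\varepsilon:=x_0+z$ and $w^*:=y_\varepsilon^*+\beta\lambda_\varepsilon x_0^*$, so that $x_\varepsilon^*=x_0^*+cw^*$.

For $x^*=0$, (4) and (5) give $\langle y_\varepsilon^*,u\rangle+\lambda_\varepsilon s\le p(u)+|s|+g^*(0)$. Scaling $(u,s)$ removes the finite constant $g^*(0)$. Hence $|\langle y_\varepsilon^*,\cdot\rangle|\le p$ and $|\lambda_\varepsilon|\le1$. In particular, $y_\varepsilon^*\in B_p(0,1)^\circ$ and $|\langle w^*,z\rangle|\le q(z)$.

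For $(u,s)=(x,\beta\langle x_0^*,x\rangle)$, (5) gives $\langle w^*,x\rangle+\langle x^*,z\rangle\le h(x)+g^*(x^*)$. Subtract $g^*(x^*)$ and take the supremum over $x^*\in\operatorname{dom}g^*$. By Proposition 2.1(b),

$$\boxed{\ \langle w^*,x\rangle+h(z)+q(z)\le h(x)\quad\text{for all }x\in X.\ }\tag{6}$$

The conclusions now follow.

- Taking $x=0$ in (6) gives $0\le q(z)\le-h(z)\le\lambda$, which proves (a).
- Since $q(z)\ge-\langle w^*,z\rangle$, (6) gives $w^*\in\partial h(z)$. By (3), this is (b).
- Since $h(z)+q(z)\ge-\lambda$, (6) gives $w^*\in\partial_\lambda h(0)$. By (3), this is (e).
- By the first item, $|\langle w^*,z\rangle|\le\lambda$, $|h(z)|\le\lambda$ and $|\langle x_0^*,z\rangle|\le\lambda/\beta$. So (c) and (d) follow from
$$\langle x_\varepsilon^*,z\rangle=c\langle w^*,z\rangle+\langle x_0^*,z\rangle,\qquad f(x_\varepsilon)-f(x_0)=c\,h(z)+\langle x_0^*,z\rangle.\qquad∎$$

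*Remark 1* By (6), $g(z)\le h(x)-\langle w^*,x\rangle\le g(x)$ for all $x$. So $x_\varepsilon$ turns out to minimize the penalized function used in [5]. The summand $g^*$ of $V$ takes the place of the compactness argument, and the other summand takes the place of the sum rule. The sharper form of (e) can also be extracted from the construction in [5], by retaining the identity $\langle w^*,z\rangle=-q(z)$ from the optimality condition.

*Remark 2* In (e), $\varepsilon$ cannot be replaced by $\theta\varepsilon$ for a universal $\theta<1$. Take $X=\mathbb R$, $f(x)=x^2$, $p=|\cdot|$, $x_0=1$, $x_0^*=0$ and $\varepsilon=1$. Then (b) forces $|x_\varepsilon^*|\le1/\lambda$, whereas $x_\varepsilon^*\in\partial_\theta f(1)$ means $(1-x_\varepsilon^*/2)^2\le\theta$. These conditions are incompatible for large $\lambda$.

The density statement [5, Corollary 4.3] is deduced as in that paper.

**Corollary 4.2** *Let $f\in\Gamma_0(X)$ be epi-pointed and let $x_0\in\operatorname{dom}f$. Then there is a net $(x_\alpha)$ with $\partial f(x_\alpha)\ne\emptyset$, $x_\alpha\to x_0$ and $f(x_\alpha)\to f(x_0)$.*

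*Proof* The convex function $\gamma:=f^*-\langle\cdot,x_0\rangle+f(x_0)$ has infimum $0$ by Proposition 2.1(b), and $\partial_\varepsilon f(x_0)=\{\gamma\le\varepsilon\}$. Given $\varepsilon>0$, choose $a^*$ with $\gamma(a^*)<\varepsilon$, and choose $b^*\in\operatorname{Int}(\operatorname{dom}f^*)$. For small $t>0$, convexity gives

$$(1-t)a^*+tb^*\in\partial_\varepsilon f(x_0)\cap\operatorname{Int}(\operatorname{dom}f^*).$$

For each pair $\alpha=(p,\varepsilon)$, with $p$ a continuous seminorm, apply Theorem 4.1 with $\beta=1$ and $\lambda=\varepsilon$. It gives $x_\alpha$ with $\partial f(x_\alpha)\ne\emptyset$, $p(x_\alpha-x_0)\le\varepsilon$ and $|f(x_\alpha)-f(x_0)|\le2\varepsilon$. Directing the pairs by increasing $p$ and decreasing $\varepsilon$ yields the net. ∎

## 5 Reflexive Banach spaces

In [5, Proposition 5.1], the classical theorem for reflexive spaces is recovered by restricting $f$ to a large ball. The proof above covers this case directly, with Borwein's refinements included.

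**Proposition 5.1** *Let $X$ be a reflexive Banach space and let $p=\|\cdot\|$. Then the conclusions of Theorem 4.1 hold for all $f\in\Gamma_0(X)$, $\varepsilon\ge0$, $\beta\in[0,\infty)$, $\lambda>0$, $x_0\in X$ and $x_0^*\in\partial_\varepsilon f(x_0)$.*

*Proof* Give $X^*$ its norm topology, for which the dual is $X$. In the proof of Theorem 4.1, epi-pointedness and the interiority of $x_0^*$ served only to show that $g^*$ is bounded above on a nonempty open set and finite near the origin. Here $g\ge\|\cdot\|-\lambda$, so $g^*\le\lambda$ on the unit ball of $X^*$. The rest of the proof is unchanged. ∎

For arbitrary $f\in\Gamma_0(X)$ on a nonreflexive Banach space, this argument only places $z$ in $X^{**}$. That case needs a further step using completeness, as in [5, Theorem 5.4] or [7], and is not treated here.
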